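# Caching Partially Watched Videos in Arbitrary Order: What Is the Tail Drop Good For?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chunk-LRU splits each video into chunks, never stores the tail, and manages the rest by recency. We ask what it guarantees when the order of requests is arbitrary and only the watch times are random. Videos have unit size, and watch times are drawn from audience retention curves, independently of each other and of the order. Given that a clairvoyant cache generates traffic at most $m$ per request, we determine the exact worst-case traffic of chunk-LRU in the limit of large caches. The answer is a linear program, valid for all retention curves, chunk splits and tail drop factors.

We then evaluate this program as $m\to0$. With infinitesimal chunks and a common curve that vanishes at the end of the video with slope $\kappa$, the worst case is asymptotically $2\sqrt{\kappa m}$ if the tail is kept, and about $2.69\,\kappa^{1/3}m^{2/3}$ with a tail drop tuned to $m$. If instead a fraction $\rho\in(0,1)$ of viewers finish, the tail drop lowers the worst case from order $1/\ln(1/m)$ to $2\sqrt{\rho m}$. For linearly vanishing curves and $N$ optimally placed chunks, the exponent of $m$ is $(N-1)/(2N-1)$ without tail drop and $2N/(3N+1)$ with it, up to a logarithmic factor.

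## I. Introduction

A video workload has two ingredients. Popularity decides which videos are requested and changes quickly. The audience retention rate decides how far they are watched and changes slowly. Maggi, Gkatzikis, Paschos and Leguay [1] drew this distinction and proposed chunk-LRU, which applies the Least Recently Used rule to the chunks of the first portion $\nu$ of each video. The parameter $\nu$ is the *tail drop factor*.

Their analysis assumes independent requests with fixed popularities. In their numerical study the tail drop matters little once chunks are fine: keeping the tail ($\nu=1$) is nearly as good as optimizing $\nu$.

Here we keep the model of the stable ingredient and assume nothing about the volatile one. This raises two questions: *i) Do the retention curves alone guarantee that chunk-LRU performs well whenever some cache can?* and *ii) How does that guarantee depend on the tail drop and on the chunks?*

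For whole files the first answer is no. On a cycle through $C+1$ files, an LRU cache of size $C$ always misses, while a clairvoyant cache misses about once in $C$ requests. Abandonment disturbs such a cycle, because each pass requests slightly different bytes. However, a burst of views of one video covers nearly all of it, and so removes most of the randomness. We show that cycles of bursts are exactly the worst case for large caches, and that the tail drop limits their damage.

### A. Related Work

Chunk-LRU [1] and its variant in [2] have been studied for independent requests under Che's approximation. Recent distribution-dependent competitive bounds for LRU also require independent requests [3].

For arbitrary sequences, Sleator and Tarjan [4] showed that LRU with $k$ slots has competitive ratio $k/(k-h+1)$ against an offline cache with $h$ slots. For prefix requests, the ratio of leaf-first LRU likewise grows linearly with the capacity [5]. At equal capacities these bounds become vacuous for large caches.

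Several approaches avoid this. Loose competitiveness gives guarantees for most cache sizes [6]. The diffuse adversary randomizes which page is requested [7]. Albers, Favrholdt and Giel impose a concave bound on the working set [8]. No-regret policies compete with a static allocation [9]. In our setting the cache size is given, the order of videos is unrestricted, and the benchmark is dynamic. It is a smoothed analysis in the sense of [10], with the perturbation supplied by the viewers. We know of no earlier analysis of this model.

We borrow the phase argument of [4] and the offline rule VMIN [11], whose relation to working sets is classical [12]. It is also known that bypassing part of a workload can cure LRU thrashing [13]. We quantify this effect for the tail of a video.

### B. Main contributions

- We express the large-cache worst case of chunk-LRU as a linear program, with an explicit upper bound for finite caches (Theorem 1). Che's approximation is not used.
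- For infinitesimal chunks and a common curve that either vanishes linearly or has a completion rate in $(0,1)$, we find sharp asymptotics with and without tail drop (Theorem 2).
- For linearly vanishing curves, we find the optimal exponent for every number of chunks. It is attained by chunks that shrink geometrically toward the end of the video (Theorem 3).

All proofs are in the Appendix.

## II. System Model

### A. Requests and Viewing Behavior

Videos have unit size and the cache has size $C$. We use the viewing abandonment model of [1]. A viewer of video $i$ watches a prefix of random length $b\in(0,1]$, and
$$R_i(\tau)=\Pr(b>\tau)$$
is the retention rate. Every $R_i$ belongs to a given nonempty family $\mathcal R$.

The sequence of $T$ requested videos is arbitrary but fixed in advance. Requests are served one after another, and their watch times are independent.

### B. Chunk-LRU

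Fix a split $0=x_0<x_1<\dots<x_N=\nu\le1$. A viewer requests the chunk $[x_{k-1},x_k]$ if $b>x_{k-1}$. A requested chunk that is missing is fetched in full and stored, evicting least recently used chunks as needed. The watched part of the tail, of length $(b-\nu)^+$, is always fetched and never stored.

We use only the following standard property.

> **(P)** A previously requested chunk is in the cache if and only if the distinct chunks requested since its last request, itself included, have total size at most $C$.

*Infinitesimal chunking* applies (P) to the individual bytes of $[0,\nu]$.

### C. Benchmark

The offline cache also has size $C$. It knows all requests and watch times in advance, stores arbitrary sets of bytes, and may bypass or prefetch. It pays for every byte fetched and minimizes that cost. Both caches start empty.

Let $B_{\rm cLRU}$ and $B_{\rm off}$ be their expected core network traffic per request. We study
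$$\overline B_C(m)=\sup\{B_{\rm cLRU}:\ B_{\rm off}\le m\},$$
where the supremum is over all finite catalogs with curves in $\mathcal R$ and all finite request sequences.

## III. Worst-Case Performance of Chunk-LRU

For $R\in\mathcal R$ and $n\ge0$, with the convention $0^0=1$, define
$$v_R(n)=\int_0^1\big[1-(1-R(\tau))^n\big]d\tau,\qquad d_R=\int_\nu^1R(\tau)\,d\tau,$$
$$u_R(n)=\sum_{k=1}^N(x_k-x_{k-1})\big[1-(1-R(x_{k-1}))^n\big].$$
For infinitesimal chunking, $u_R(n)$ is the integral defining $v_R(n)$ restricted to $[0,\nu]$.

Thus $n$ viewers of a video watch a distinct volume $v_R(n)$ on average, and request chunks of total size $u_R(n)$. Each of them also generates tail traffic $d_R$.

Consider the following program in finitely supported weights $a_{R,n}\ge0$, indexed by $R\in\mathcal R$ and integers $n\ge1$:
$$
\begin{aligned}
\Psi(m)=\sup_a\ &\sum_{R,n}a_{R,n}\big(u_R(n)+n\,d_R\big)\\
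\text{s.t. }&\sum_{R,n}a_{R,n}\,n\le1,\\
&\sum_{R,n}a_{R,n}\big(v_R(jn)-u_R(n)\big)\le jm,\qquad j=1,2,\dots
\end{aligned}\tag{1}
$$
The function $\Psi$ is concave and nondecreasing, with values in $[0,1]$. In particular it is continuous for $m>0$, and $\Psi(m)/m$ is nonincreasing.

**Theorem 1.** *Fix any family $\mathcal R$, any finite or infinitesimal chunking, any $\nu\in(0,1]$, and $m>0$.*

*(i) Let $C\ge10$, $\Delta=\sqrt{2C\ln C}$ and $\eta=(\Delta+1)/(C-\Delta-1)$. If $\eta\Psi(m)<m$, then*
$$\overline B_C(m)\le\frac{\Psi(m)}{1-\eta\Psi(m)/m}+\frac1C .$$

*(ii) $\lim_{C\to\infty}\overline B_C(m)=\Psi(m)$. The limit is approached by arbitrarily long periodic sequences in which each video receives one burst of consecutive requests per period.*

In (1), $a_{R,n}$ is the number of bursts of length $n$ per request, for videos with curve $R$. The $j$-th traffic constraint says that the volume watched during $j$ periods is covered by the cache content plus the offline traffic of those periods.

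**Remark 1.** The bound in (i) also holds for random request sequences that are independent of the watch times. Since a static allocation is an offline policy, $m$ may then be taken to be the traffic of the waterfilling allocation of [1], plus the filling cost $C/T$.

Under independent requests, [1, Theorem 2] gives a sufficient condition for finer chunks to help. In the worst case no condition is needed.

**Corollary 1.** *For fixed $\nu$, refining the chunk split never increases $\Psi(m)$.*

As a check, suppose that every viewer finishes. Then (1) gives $\Psi\equiv1$ for $\nu=1$, and
$$\Psi(m)=1-\nu+\nu\min\{1,\ m/(1-\nu)\}$$
for $\nu<1$. The factor $1/(1-\nu)$ is the limiting Sleator–Tarjan ratio for $k=C/\nu$ and $h=C$. Theorem 1 extends this tight bound to every retention curve.

## IV. Tuning Chunk-LRU for the Worst Case

We now evaluate $\Psi$ for highly cacheable workloads. The limit $C\to\infty$ has been taken first, and $m$ is small.

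### A. Benefits of the Tail Drop

Let $s_*\approx1.1983$ be the positive root of $s+e^{-s}=3/2$.

**Theorem 2.** *Let all videos share a curve $R$, and write $\Psi_\nu$ for the value of (1) under infinitesimal chunking. The following hold as $m\to0$.*

*(a) If $R(1-y)/y\to\kappa\in(0,\infty)$ as $y\downarrow0$, then*
$$\Psi_1(m)\sim2\sqrt{\kappa m},\qquad \inf_\nu\Psi_\nu(m)\sim\tfrac32\,\kappa^{1/3}(2s_*m)^{2/3}.$$
*The choice $1-\nu=(2s_*m/\kappa)^{1/3}$ is asymptotically optimal.*

*(b) If $\Pr(b=1)=\rho\in(0,1)$, then*
$$\Psi_1(m)\sim\frac{\ln(1/(1-\rho))}{\ln(1/m)},\qquad \inf_\nu\Psi_\nu(m)\sim2\sqrt{\rho m}.$$
*The choice $1-\nu=\sqrt{m/\rho}$ is asymptotically optimal.*

The truncated exponential abandonment law of [1], with parameter $\lambda$, falls under (a) with $\kappa=\lambda/(e^\lambda-1)$.

The intuition for (a) is as follows. Successive bursts of $n$ views differ by a volume of order $1/n$, which the offline cache must pay for. Long bursts make this cost small, while LRU reloads almost a whole video each time. If a tail of length $\varepsilon$ is dropped, bursts longer than about $1/\varepsilon$ gain nothing more, because they reach bytes that compete for space only in the offline cache. The traffic of chunk-LRU is then of order $m/\varepsilon+\varepsilon^2$.

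In both cases the optimal tail is determined by the behavior of $R$ at the very end of the video. By contrast, the optimal $\nu$ found numerically in [1] lies near the average watch time.

### B. Number and Placement of Chunks

We now allow different curves, subject to
$$\sigma y\le R(1-y)\le\phi y\qquad\text{for all }y\in[0,1],\ R\in\mathcal R,\tag{2}$$
where $0<\sigma\le1\le\phi$. This holds whenever the watch times have densities between $\sigma$ and $\phi$.

**Theorem 3.** *Assume (2). There are $c,c'>0$, depending only on $\sigma$ and $\phi$, such that for all $N\ge1$ and $0<m\le(\sigma/4)^4$,*
$$\frac{c\,m^{\gamma}}{1+\frac1N\ln\frac1m}\ \le\ \inf\Psi(m)\ \le\ c'm^{\gamma}.$$
*Here $\gamma=\frac{2N}{3N+1}$ if the infimum is over all splits with $N$ stored chunks and all $\nu$, and $\gamma=\frac{N-1}{2N-1}$ if it is restricted to $\nu=1$. In the first case the upper bound is attained by*
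$$x_k=1-m^{k/(3N+1)},\qquad k=0,\dots,N.$$

| Stored chunks $N$ | 1 | 2 | 3 | 4 | $\to\infty$ |
|---|---|---|---|---|---|
| Exponent, tail kept | 0 | 1/3 | 2/5 | 3/7 | 1/2 |
| Exponent, tail dropped | 1/2 | 4/7 | 3/5 | 8/13 | 2/3 |

One chunk with a dropped tail achieves the same exponent as infinitely many chunks without it. Two chunks with a dropped tail do strictly better.

**Corollary 2.** *Assume (2), let $m\to0$, and optimize $\nu$. The guarantee $\Psi(m)=O(m^{2/3})$ is achievable if and only if $N=\Omega(\ln(1/m))$. With stored chunks of equal size, it is achievable if and only if $N=\Omega(m^{-1/3})$.*

## V. Conclusions

For large caches, the retention curves determine exactly how badly an adversarial request order can hurt chunk-LRU. For the curves of Theorems 2 and 3, the tail drop changes the order of magnitude of this worst case, and no refinement of the chunks can replace it.

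These are worst-case statements, and we have not measured how closely real traces approach them. The optimal parameters depend on the target $m$. We have not treated overlapping viewing sessions or request orders that react to past watch times. The analogue of (1) for the best online policy also remains open.

## VI. Appendix

### A. Proof of Theorem 1(i)

Fix a sequence with $B_{\rm off}\le m$. Write $u_i,v_i,d_i$ for the quantities attached to $R_i$.

*Phases.* Cut the sequence greedily into maximal consecutive phases $p=1,\dots,P$ such that
$$U_p:=\sum_iu_i(n_{i,p})\le C-\Delta,$$
where $n_{i,p}$ counts the requests for video $i$ in phase $p$. The phases do not depend on the watch times. One request raises $U_p$ by at most 1. Hence for $p<P$ we have $U_p>C-\Delta-1$, that is,
$$C<(1+\eta)U_p.\tag{3}$$

*Traffic of chunk-LRU.* Let $S_p$ be the total size of the distinct chunks requested in phase $p$. It is a sum over videos of independent variables in $[0,1]$, with mean $U_p$. Bernstein's inequality gives
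$$\Pr(S_p>C)\le e^{-\Delta^2/(2C)}=1/C.$$
If $S_p\le C$, then by (P) each chunk is fetched at most once in the phase. Otherwise each request fetches chunks of total size at most 1. Adding the tails,
$$T B_{\rm cLRU}\le\sum_{p,i}\big(u_i(n_{i,p})+n_{i,p}d_i\big)+T/C.\tag{4}$$

*Offline traffic.* Fix $j\ge1$. For $s=2-j,\dots,P$, consider the window of phases $s,\dots,s+j-1$, treating phases outside $1,\dots,P$ as empty. Every phase lies in exactly $j$ windows.

Each byte watched in a window is either fetched during it or cached at its start. The cache is empty at the start if $s\le1$, and holds at most $C$ for each of the other $P-1$ windows. Therefore
$$\sum_s\sum_iv_i(n_{i,s}+\dots+n_{i,s+j-1})\le jTm+(P-1)C.$$
Since $v_i$ is concave on $[0,\infty)$,
$$v_i(n_1+\dots+n_j)\ge\frac1j\sum_{k=1}^jv_i(jn_k).$$
Combining these inequalities with (3), we obtain
$$\sum_{p,i}\big(v_i(jn_{i,p})-u_i(n_{i,p})\big)\le jTm+\eta\sum_pU_p.\tag{5}$$

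*Conclusion.* For $n\ge1$, let $Ta_{R,n}$ be the number of pairs $(p,i)$ with $R_i=R$ and $n_{i,p}=n$. Then $\sum a_{R,n}n=1$. Let $A$ be the objective value of these weights, so that $\sum_pU_p\le TA$.

By (5), the weights are feasible in (1) with $m+\eta A$ in place of $m$. Thus
$$A\le\Psi(m+\eta A)\le(1+\eta A/m)\Psi(m).$$
Solving for $A$ and using $B_{\rm cLRU}\le A+1/C$ from (4) proves (i).

For a random sequence independent of the watch times, apply (4) and (5) conditionally on the sequence, with its own offline traffic in place of $m$. Then average the weights. This proves Remark 1. ∎

### B. Proof of Theorem 1(ii)

Part (i) gives $\limsup_C\overline B_C(m)\le\Psi(m)$. For the converse, fix $m'\in(0,m)$ and nonzero weights $a$ feasible for $m'$, with objective value $A$. By continuity of $\Psi$, it suffices to show $\liminf_C\overline B_C(m)\ge A$. Implied constants below may depend on these fixed choices.

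Put
$$U=\sum a_{R,n}u_R(n)>0,\qquad V(j)=\sum a_{R,n}v_R(jn),$$
so that $V(j)-U\le jm'$. Choose $0<\zeta<\min\{U,m-m'\}$ and set $L=(C+C^{2/3})/U$.

*The sequence.* Create $\lfloor La_{R,n}\rfloor$ videos of type $(R,n)$. A round visits them in a fixed order and requests each video of type $(R,n)$ exactly $n$ times in a row. Pad the round to length $\lceil L\rceil$ with requests for one extra video. Repeat for any number of rounds that is at least $C$.

*Traffic of chunk-LRU.* Between two bursts of a video, every other video has one burst. Ignoring the extra video, the distinct chunks requested meanwhile have total size with mean $LU-O(1)=C+C^{2/3}-O(1)$ and variance $O(C)$. By Chebyshev's inequality, this size exceeds $C$ with probability $1-o(1)$.

In that event, (P) shows that no chunk of the video survives. The next burst is independent of the event, so its expected traffic is at least $(1-o(1))u_R(n)+nd_R$. Hence $B_{\rm cLRU}\ge A-o(1)$.

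*An offline plan.* For an integer $g\ge0$, *rule $g$* keeps a byte between two successive bursts that contain it if and only if they are at most $g$ rounds apart.

A byte at position $\tau$ belongs to each burst of its video independently, with probability $q=1-(1-R(\tau))^n$. After the first $g$ rounds, it is fetched in a given round with probability $q(1-q)^g$. Between two consecutive bursts of its video, it is held with probability at most
$$\sum_{l=1}^gl\,q^2(1-q)^{l-1}=1-(1-q)^g-gq(1-q)^g.$$
Integrate over $\tau$ and sum over videos. Rule $g$ has expected traffic at most $Lf(g)$ per round and expected occupancy at most $Lw(g)$, where
$$f(g)=V(g+1)-V(g),\qquad w(g)=V(g)-gf(g).$$

If $w(g)\le U-\zeta$ for all $g$, choose $g$ with $f(g)\le m'$. This is possible because $V$ is bounded and nondecreasing.

Otherwise, let $j\ge1$ be the first index with $w(j)>U-\zeta$. Divide the videos of each type between rules $j-1$ and $j$, in the proportions that make the average of $w$ equal to $U-\zeta$. Both rules satisfy $w+jf=V(j)$. The average of $f$ is therefore
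$$\frac{V(j)-U+\zeta}{j}\le m'+\zeta.$$

In either case, up to rounding errors $O(1)$, the plan has expected traffic at most $L(m'+\zeta)$ per round and expected occupancy at most $L(U-\zeta)=C-\Omega(C)$.

*Enforcing the capacity.* Reserve one unit of space for the extra video and one for the video whose burst is in progress. At the end of a burst, check whether the total planned occupancy exceeds $C-2$. If it does, discard the video just served and reload its planned part immediately before its next burst. Otherwise store its planned part.

This schedule respects the capacity. The planned occupancy is a sum of $O(C)$ independent variables in $[0,1]$, so a discard has probability $O(1/C)$ per burst. It costs at most 1. The initial rounds are negligible, and thus
$$B_{\rm off}\le m'+\zeta+o(1)\le m$$
for large $C$. ∎

### C. Proof of Corollary 1, and Notation

Refining the split decreases every $u_R(n)$ and leaves $v_R$ and $d_R$ unchanged. This lowers the objective of (1) and tightens its constraints. ∎

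For a single curve, let $\Phi(m)$ be the supremum of $\sum_na_nu(n)$ under the constraints of (1). Then
$$\Psi(m)=d+\Phi(m)\qquad(m>0).\tag{6}$$
The inequality $\le$ is immediate. For $\ge$, multiply feasible weights by $1-\zeta$, and add weight at one index $n\ge1/(\zeta m)$ until $\sum a_nn=1$. The result is feasible, and we let $\zeta\to0$.

From now on write
$$\varepsilon=1-\nu,\quad r(y)=R(1-y),\quad h(n)=1-v(n)=\int_0^1(1-r(y))^ndy,\quad D(n)=1-u(n).$$
The traffic constraints become
$$\sum_na_nc_j(n)\le m,\qquad c_j(n):=\frac{D(n)-h(jn)}{j}.\tag{7}$$
For a family of curves, the sum also runs over $R$.

### D. Proof of Theorem 2

With infinitesimal chunks,
$$D(n)=\varepsilon+\int_\varepsilon^1(1-r(y))^ndy\ge h(n).$$
Hence all $c_j(n)$ are nonnegative, and $c_2(n)\ge g_n/2$, where $g_n=h(n)-h(2n)$. Under either hypothesis $0<r<1$ on an interval, so every $g_n$ is positive.

We write $\Phi_\varepsilon$ to show the dependence on the tail. The argument of Corollary 1 shows that $\Phi_\varepsilon$ is nonincreasing in $\varepsilon$.

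**(a), tail kept.** Since $r$ is nondecreasing and $r(y)/y\to\kappa$, the ratio $r(y)/y$ is bounded below on $(0,1]$. Dominated convergence gives $h(n)\sim1/(\kappa n)$, and so $g_n\sim1/(2\kappa n)$.

Fix $\zeta\in(0,1)$ and choose $n_0$ such that $g_n\ge(1-\zeta)/(2\kappa n)$ for $n>n_0$. Constraint $j=2$ gives $\sum_{n\le n_0}a_n=O(m)$. By Cauchy–Schwarz, it also gives
$$\sum_{n>n_0}a_n\le\Big(\sum_na_nn\Big)^{1/2}\Big(\sum_{n>n_0}\frac{a_n}n\Big)^{1/2}\le\sqrt{\frac{4\kappa m}{1-\zeta}}.$$
Since $u\le1$, this proves the upper bound.

Conversely, as $n\to\infty$, uniformly in $j$,
$$c_j(n)=\frac1{\kappa n}\Big(\frac{1-1/j}{j}+o(1)\Big)\le\frac{1+o(1)}{4\kappa n}.$$
The single weight $a_n=1/n$ is therefore feasible for some $n\sim1/(2\sqrt{\kappa m})$. Its value is $u(n)/n\sim2\sqrt{\kappa m}$.

**(a), tail dropped.** Let $G(s)=s+e^{-s}$. Suppose $\varepsilon\to0$ and $\kappa n\varepsilon\to s\in(0,\infty)$. Dominated convergence gives $D(n)/\varepsilon\to1+e^{-s}/s$. Thus, uniformly in $j$,
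$$\frac{c_j(n)}\varepsilon\to\frac{G(s)-1/j}{js}.\tag{8}$$

Define $\theta$ by
$$\frac{1+\theta}2=\frac1{2s_*G'(s_*)}\approx0.598,$$
so that $\theta\in(0,1)$. We claim that
$$\inf_{n\ge1}\big[\theta c_1(n)+(1-\theta)c_2(n)\big]\ge(1-o(1))\frac{\varepsilon}{2s_*}\qquad(\varepsilon\to0).\tag{9}$$
It suffices to check sequences along which $\kappa n\varepsilon\to s\in[0,\infty]$.

- If $s=0$, then $c_2(n)/\varepsilon\to\infty$, because $\inf_nng_n>0$.
- If $s=\infty$, then $h(n)=o(\varepsilon)$. Both $c_1(n)$ and $c_2(n)$ are at least $(1-o(1))\varepsilon/2$, which suffices as $s_*>1$.
- Otherwise, (8) and the convexity of $G$ show that the bracket divided by $\varepsilon$ tends to
$$\frac{\frac{1+\theta}2\big(G(s)-\frac32\big)+\frac12}{s}\ \ge\ \frac{\frac{s-s_*}{2s_*}+\frac12}{s}=\frac1{2s_*}.$$

This proves (9). With (7), it gives $\Phi_\varepsilon(m)\le(1+o(1))\,2s_*m/\varepsilon$.

For the lower bound take $n=\lceil s_*/(\kappa\varepsilon)\rceil$. Every integer $j\ge1$ satisfies $(3/2-1/j)/j\le1/2$, so (8) gives $\sup_jc_j(n)\le(1+o(1))\varepsilon/(2s_*)$. A single weight $a_n\sim2s_*m/\varepsilon$ therefore satisfies (7). It also satisfies $a_nn\le1$ eventually, provided $m/\varepsilon^2\to0$. Since $u(n)\to1$ and $d\sim\kappa\varepsilon^2/2$, we obtain
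$$\Psi_{1-\varepsilon}(m)\sim\frac{2s_*m}\varepsilon+\frac{\kappa\varepsilon^2}2\qquad\text{when }\varepsilon\to0,\ \varepsilon\ge m^{2/5}.$$
The right side is minimized at $\varepsilon^3=2s_*m/\kappa$, with the stated value.

The remaining choices of $\varepsilon$ are worse. If $\varepsilon<m^{2/5}$, monotonicity gives $\Phi_\varepsilon(m)=\Omega(m^{3/5})$. If $\varepsilon$ stays away from 0, so does $d$.

**(b), tail kept.** Put $\omega=\ln(1/(1-\rho))$. The essential supremum of $1-r$ is $1-\rho$. Consequently
$$h(n)\le e^{-\omega n},\qquad h(n)^{1/n}\to e^{-\omega},\qquad g_n\ge\rho\,h(n).$$
Fix $\zeta\in(0,1)$ and let $n_0=\lfloor(1-\zeta)\ln(1/m)/\omega\rfloor$. Constraint $j=2$ gives
$$\sum_{n\le n_0}a_n\le\frac{2m}{\rho h(n_0)}=m^{\zeta+o(1)},$$
while $\sum_{n>n_0}a_n\le1/n_0$. This proves the upper bound. The matching lower bound comes from the single weight $a_n=1/n$ with $n=\lceil\ln(1/m)/\omega\rceil$, which is feasible because $h(n)\le m$.

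**(b), tail dropped.** Here
$$c_1(n)=\int_0^\varepsilon\big[1-(1-r(y))^n\big]dy\ge\varepsilon(1-e^{-\omega n}).$$
Fix $n_0$. Use constraint $j=2$ for $n\le n_0$ and constraint $j=1$ for $n>n_0$. This gives
$$\Phi_\varepsilon(m)\le O_{n_0}(m)+\frac{m}{\varepsilon(1-e^{-\omega n_0})}.$$
As $n_0$ is arbitrary, $\Phi_\varepsilon(m)\le(1+o(1))m/\varepsilon$ when $\varepsilon\to0$.

For $n=\lceil2\ln(1/\varepsilon)/\omega\rceil$ we have $c_j(n)\le D(n)\le\varepsilon+\varepsilon^2$. If $\varepsilon\to0$ with $\varepsilon\ge m^{3/5}$, the single weight $a_n=m/(\varepsilon+\varepsilon^2)$ is eventually feasible. In this range, therefore,
$$\Psi_{1-\varepsilon}(m)\sim m/\varepsilon+\rho\varepsilon,$$
which is minimized at $\varepsilon=\sqrt{m/\rho}$. For $\varepsilon<m^{3/5}$, monotonicity gives $\Phi_\varepsilon(m)=\Omega(m^{2/5})$. Values of $\varepsilon$ away from 0 are excluded as before. ∎

### E. Proof of Theorem 3

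Let $y_k=1-x_k$, so that $y_0=1$ and $y_N=\varepsilon$. Let $Z$ be one minus the largest of $n$ watch times. Define $H(Z)=y_k$ if $y_k\le Z<y_{k-1}$, and $H(Z)=\varepsilon$ if $Z<\varepsilon$. Then $h(n)=\mathbb EZ$ and $D(n)=\mathbb EH(Z)$. Assumption (2) gives
$$1-n\phi z\le\Pr(Z\ge z)\le e^{-\sigma nz},\qquad\frac1{2\phi n}\le h(n)\le\frac1{\sigma n}.\tag{10}$$

**Lemma 1.** *Suppose that $K\ge1$, $\delta:=y_K>0$, and $y_{k-1}\le\beta y_k$ for all $k\le K$. Then*
$$\Psi(m)\le\frac{36\phi\beta m}{\sigma\delta}+\begin{cases}\phi\delta^2/2&\text{if }K=N,\\ 4\phi\delta&\text{if }K=N-1\text{ and }\nu=1.\end{cases}$$

*Proof.* Take $j=\lceil8\phi\beta/\sigma\rceil\le9\phi\beta/\sigma$. By (10), $h(jn)\le1/(8\phi\beta n)$. Call $n$ *short* if $n\le1/(2\phi\delta)$, and *long* otherwise.

For short $n$, put $z=1/(2\phi n)\ge\delta$. With probability at least $1/2$ we have $Z\ge z$, and then $H(Z)\ge\max\{\delta,z/\beta\}$. Hence
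$$D(n)\ge\frac\delta4+\frac1{8\phi\beta n},\qquad\text{so}\qquad D(n)-h(jn)\ge\frac\delta4.$$
For long $n$ we have $h(jn)\le\delta/4$.

If $K=N$, then $D(n)\ge\delta$, so $D(n)-h(jn)\ge\delta/4$ for long $n$ too. Constraint $j$ bounds the total weight by $4jm/\delta$. The tails contribute at most $\phi\delta^2/2$.

If $K=N-1$ and $\nu=1$, the long indices have total weight at most $2\phi\delta$, and they satisfy $D(n)-h(jn)\ge-\delta/4$. Constraint $j$ then bounds the weight of the short indices by $4jm/\delta+2\phi\delta$. ∎

For the lower bounds we restrict to one curve of $\mathcal R$. The symbol $\gtrsim$ hides positive constants depending only on $\sigma$ and $\phi$. For $\beta\ge1$, put $\ell=1+\ln\beta$, so that $\ell\le\beta$.

Suppose $y_k\le z\le y_{k-1}$, with $z>0$. Then $H(Z)\le y_k$ when $Z<z$, and $H(Z)\le Z$ otherwise. For $n=\lceil\ell/(\sigma z)\rceil$, (10) therefore gives
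$$D(n)\le y_k+\Big(z+\frac1{\sigma n}\Big)e^{-\sigma nz}\le y_k+\frac z\beta.\tag{11}$$

**Lemma 2.** *Let $0<\delta\le\sigma/4$ and $\varepsilon\le\delta$. If some chunk satisfies $y_{k-1}\ge\beta\max\{y_k,\delta\}$, then*
$$\Psi(m)\gtrsim\min\Big\{\delta,\ \frac{\beta m}{\ell\delta}\Big\}.$$

*Proof.* We mix two burst lengths. The first generates the traffic, and the second makes chunk-LRU waste space on the coarse chunk. With $z=y_{k-1}$, let
$$n_0=\lceil1/\delta\rceil\le\frac2\delta,\qquad n_1=\Big\lceil\frac\ell{\sigma z}\Big\rceil\le\frac{2\ell}{\sigma z}.$$
We have $D(n_0)\le\varepsilon+h(n_0)\le2\delta/\sigma\le1/2$. By (11), $D(n_1)\le2z/\beta$.

Put weight $a$ on $n_0$ and weight $a\beta\delta/z\le a$ on $n_1$. Since $z\ge\beta\delta\ge\ell\delta$, we have $\sum a_nn\le4a/(\sigma\delta)$. Using the lower bound on $h(jn_1)$ in (10), the left side of (7) is at most
$$\frac{a\delta}j\Big(\frac4\sigma-\frac{\sigma\beta}{4\phi\ell j}\Big)\le\frac{16\phi\ell\,a\delta}{\sigma^3\beta}.$$
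The last step maximizes a quadratic in $1/j$. Thus
$$a=\min\Big\{\frac{\sigma\delta}4,\ \frac{\sigma^3\beta m}{16\phi\ell\delta}\Big\}$$
is feasible. Its objective value is at least $a\,u(n_0)\ge a/2$. ∎

**Tail drop allowed.** Set $\beta=m^{-1/(3N+1)}$ and $\delta=\beta^{-N}$. Then $\delta\le m^{1/4}\le\sigma/4$ and
$$\beta m/\delta=\delta^2=m^{2N/(3N+1)}.$$
Lemma 1 with $y_k=\beta^{-k}$ gives the upper bound.

Now consider any split. If $\varepsilon>\delta$, then (6) gives $\Psi\ge d\ge\sigma\delta^2/2$. Otherwise the $N$ ratios
$$\max\{y_{k-1},\delta\}\,/\,\max\{y_k,\delta\}$$
have product $1/\delta=\beta^N$. One of them is at least $\beta>1$, so Lemma 2 gives $\Psi\gtrsim\delta^2/\ell$.

**Tail kept.** For $N=1$ we have $u(1)=1$, so $a_1=1$ is feasible and $\Psi=1$. For $N\ge2$, set $\beta=m^{-1/(2N-1)}$ and $\delta=\beta^{-(N-1)}$. Then $\delta\le\sigma/4$ and
$$\beta m/\delta=\delta=m^{(N-1)/(2N-1)}.$$
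Lemma 1 with $y_k=\beta^{-k}$ for $k<N$ gives the upper bound.

Now consider any split with $y_N=0$. If $y_{N-1}\le\delta$, the same product argument on the first $N-1$ chunks gives $\Psi\gtrsim\delta/\ell$. If $y_{N-1}>\delta$, apply (11) with $k=N$ and $z=\delta$. For $n=\lceil\ell/(\sigma\delta)\rceil$ it gives $D(n)\le\delta/\beta=m/\delta$. The single weight $a_n=1/n\le\delta$ is then feasible, and its value is $\gtrsim\delta/\ell$.

In both settings $\ell\le1+\frac1N\ln\frac1m$, which completes the proof. ∎

### F. Proof of Corollary 2

Let $t=\frac1N\ln\frac1m$. Since $\frac23-\frac{2N}{3N+1}$ lies between $\frac1{6N}$ and $\frac2{9N}$, Theorem 3 gives
$$\frac{c\,e^{t/6}}{1+t}\le\frac{\inf\Psi(m)}{m^{2/3}}\le c'e^{2t/9}.$$
The middle ratio is bounded if and only if $t$ is bounded.

For equal chunks, $y_{k-1}/y_k\le1+1/(N\varepsilon)$. Lemma 1 with $\varepsilon=m^{1/3}$ therefore gives $\Psi=O(m^{2/3})$ when $N=\Omega(m^{-1/3})$.

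Conversely, suppose $N\le m^{-1/3}$. Set $\delta=(m/N)^{1/4}$ and $\beta=1/(N\delta)\ge1$, so that
$$\beta m/\delta=\delta^2=(\beta m)^{2/3}.$$
If $\varepsilon>\delta$, then $\Psi\ge\sigma\delta^2/2$. Otherwise the last stored chunk satisfies $y_{N-1}\ge1/N=\beta\delta$ and $y_N\le\delta$, so Lemma 2 applies. In both cases
$$\Psi(m)\gtrsim m^{2/3}\,\frac{\beta^{2/3}}{1+\ln\beta}.$$
Hence $\Psi=O(m^{2/3})$ forces $\beta=(N^3m)^{-1/4}$ to be bounded. ∎
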